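\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\RR}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cO}{\mathcal O}
\newcommand{\conv}{\operatorname{co}}

\title{\bf On the Vertex Conditions for In-Block Controllability:\\
A Short Proof by Averaging Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem on which Helwa and Schoellig base
their construction of in-block controllable (IBC) regions. The theorem concerns
a controllable linear system and a polytope with the origin in its interior.
Suppose that every vertex is a possible equilibrium or admits an input direction
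pointing strictly into the polytope. Then any two interior states can be joined
through the interior, with one bound on the input for all pairs. We prove this
by averaging $N$ trajectories that join the two states and never violate the
constraints at the same time. The only result taken from control theory is the
invertibility of the controllability Gramian. The argument still applies when
the vertex hypothesis is weakened to the invariance and backward invariance
conditions, whether or not the polytope is simplicial. We illustrate this
extension on a two-joint robot.
\end{abstract}

\section{Introduction}

In this paper, we revisit the main theorem of \citet[Theorem~4.3]{HS16}, a
condition on the vertices of a polytope under which a controllable linear system
is in-block controllable (IBC). The IBC property says that the system can be
driven between any two interior states of the polytope without touching its
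boundary, under an input bound that does not depend on the two states. When the
polytope encodes the position and speed limits of a robot, the theorem certifies
that every transfer between strictly safe states can be made safely.

The IBC notion comes from the work of \citet{CW95,CW98} on hierarchical control.
In \citep{HC14}, it was characterized on simplicial polytopes by controllability
together with the invariance and backward invariance conditions. In
\citep{HC15}, two geometric situations were identified in which these conditions
hold at a vertex. In \citep{HS16}, a controllable system was shown to be IBC on
any polytope around the origin whose vertices are all of these two kinds, and
this led to an algorithm for building IBC regions. The proof there triangulates
the polytope, builds a piecewise linear feedback, computes the Dini derivative
of a polyhedral Lyapunov function, and applies LaSalle's principle to approach
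the set of equilibria. It then relies on \citep{HC14} to move along that set to
the origin, and repeats the process in reversed time. We are not aware of a
shorter proof in the literature.

Several ideas close to ours appear outside this line of work. The matrix form of
the vertex conditions that we use in Lemma~\ref{lem:stay} is standard in set
invariance \citep{GC86,BM99,BM08}. For constrained discrete-time linear systems,
\citet{SM14,SM15} studied how to steer the states of a controlled invariant set
to the origin, and in particular the null-controllability of its interior.
Closest in method is the staircase technique for constrained parabolic
equations, which advances by small steps along a path of steady states
\citep{CT04,PZ18} or of non-constant trajectories \citep{LM21}. Our average can
be read as a staircase of the second kind (Remark~\ref{rem:stair}).

Our contribution is the following argument. First, an explicit formula gives one
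safe trajectory leaving the initial state and another arriving at the final
state. Second, controllability lets us cross from the first to the second in one
unit of time, if we ignore the constraints during the crossing. Third, we
average over $N$ disjoint crossing intervals. This keeps the endpoints and gives
each crossing the weight $1/N$, so the average is safe for large $N$. There is
no feedback design or convergence analysis, and the facets of the polytope may
have any shape. As a result, the same proof removes the simplicial assumption
from the sufficiency part of the criterion of \citep{HC14}.

Section~\ref{sec:back} lists the elementary facts that we need, and
Section~\ref{sec:IBC} defines IBC and the vertex conditions.
Section~\ref{sec:construct} contains the proofs. Section~\ref{sec:rob} treats a
robotic example, and Section~\ref{sec:con} concludes.

\emph{Notation:} We write $Z^\circ$ for the interior of a set $Z$, $\conv Z$ for
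its convex hull, and $\lambda Z:=\{\lambda z: z\in Z\}$. The Euclidean inner
product and norm are $x\cdot y$ and $\|x\|$. A \emph{probability vector} has
nonnegative entries with sum one.

\section{Background}
\label{sec:back}

Let $Z$ be a compact convex set with $0\in Z^\circ$. The sets $\lambda Z$
increase with $\lambda\geq0$, every bounded set lies in one of them, and
\begin{equation}
\label{eq:convex}
\lambda Z+\lambda' Z=(\lambda+\lambda')Z\quad(\lambda,\lambda'\geq 0),
\qquad
Z^\circ=\bigcup_{0<\lambda<1}\lambda Z;
\end{equation}
see \citep{Rock}.

A \emph{polytope} is the convex hull of finitely many points, and it is
\emph{simplicial} when each of its facets is a simplex. Let $X\subset\RR^n$ be a
polytope with nonempty interior and outward facet normals $h_1,\dots,h_r$. For a
vertex $v$, let $J(v)$ index the facets through $v$. The \emph{tangent cone} at
$v$ and its interior are
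\[
C(v)=\{y: h_j\cdot y\leq0,\ j\in J(v)\},\qquad
C^\circ(v)=\{y: h_j\cdot y<0,\ j\in J(v)\}.
\]
If $y\in C(v)$, then $v+\varepsilon y\in X$ for all small $\varepsilon>0$,
because the facet inequalities indexed by $J(v)$ are preserved and the others
are strict at $v$.

\section{In-Block Controllability}
\label{sec:IBC}

As in \citep[Section~4]{HS16}, we work with a linear system
\begin{equation}
\label{eq:sys}
\dot x=Ax+Bu,\qquad x\in\RR^n,\quad u\in\RR^m,
\end{equation}
and a polytope $X$ with $0\in X^\circ$. An affine system with an equilibrium
inside the polytope takes this form after a shift of the state and the input. A
\emph{trajectory} is a pair $z=(x,u)$, with $x$ absolutely continuous and $u$
measurable and locally bounded, that satisfies \eqref{eq:sys} almost everywhere.
Linear combinations and time shifts of trajectories are trajectories. So are
concatenations, provided that the states agree at the junctions.

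\begin{definition}[\citealp{HC14}]
The system \eqref{eq:sys} is \emph{IBC} with respect to (w.r.t.) $X$ if some
$M>0$ has the following property. For all $x_0,x_f\in X^\circ$, there is a
trajectory on some interval $[0,T]$ with $x(0)=x_0$, $x(T)=x_f$, and with
$x(t)\in X^\circ$ and $\|u(t)\|\leq M$ for all $t\in[0,T]$.
\end{definition}

Given $U\subset\RR^m$, the \emph{invariance conditions} and the \emph{backward
invariance conditions} are \emph{solvable in $U$} if each vertex $v$ of $X$ has
inputs $u_v^+,u_v^-\in U$ satisfying, respectively,
\begin{equation}
\label{eq:inv}
Av+Bu_v^+\in C(v),\qquad -Av-Bu_v^-\in C(v).
\end{equation}
We denote the image of $B$ by $\cB$ and the subspace of possible equilibria by
$\cO:=\{x: Ax\in\cB\}$.

We use one classical result: if $(A,B)$ is controllable, then the Gramian
$G:=\int_0^1e^{As}BB^{\top}e^{A^{\top}s}\,ds$ is invertible
\citep[Chapter~3]{Sontag}. By variation of constants, the input
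\begin{equation}
\label{eq:gram}
u(t)=B^{\top}e^{A^{\top}(1-t)}G^{-1}(b-e^{A}a),\qquad 0\leq t\leq1,
\end{equation}
then takes the state $a$ at time $0$ to the state $b$ at time $1$. We call the
resulting trajectory $\beta_{a,b}:[0,1]\to\RR^n\times\RR^m$ the \emph{bridge}
from $a$ to $b$. Its value $\beta_{a,b}(t)$ is continuous in $(t,a,b)$. A bridge
need not respect any constraint.

\section{Construction of Safe Trajectories}
\label{sec:construct}

In this section, we prove that controllability and \eqref{eq:inv} imply IBC, and
we deduce the theorem of Helwa and Schoellig and the soundness of their
algorithm. We begin with a formula for trajectories that remain in $X$.

\begin{lemma}
\label{lem:stay}
Suppose that the invariance conditions of $X$ are solvable in a convex set $U$.
Then each $x_0\in X$ is the initial state of a trajectory on $[0,\infty)$ with
values in $X\times U$.
\end{lemma}

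\begin{proof}
Let $V$ be the matrix whose columns are the vertices $v$ of $X$, and let $W$
have the corresponding columns $u_v^+$. Fix $\varepsilon>0$ so small that
$v+\varepsilon(Av+Bu_v^+)\in X$ for every vertex $v$. Writing these points as
convex combinations of the vertices gives
\[
V+\varepsilon(AV+BW)=VS,
\]
where the columns of the square matrix $S$ are probability vectors. Write
$x_0=V\mu_0$ with $\mu_0$ a probability vector. Each $S^k\mu_0$ is a probability
vector, and hence so is
\[
\mu(t):=e^{t(S-I)/\varepsilon}\mu_0
=e^{-t/\varepsilon}\sum_{k\geq0}\frac{(t/\varepsilon)^k}{k!}\,S^k\mu_0,
\qquad t\geq0.
\]
Thus $(x,u):=(V\mu,W\mu)$ takes values in $X\times U$, and
$\dot x=\varepsilon^{-1}V(S-I)\mu=Ax+Bu$.
\end{proof}

\begin{theorem}
\label{thm:avg}
Let $(A,B)$ be controllable, let $X$ be a polytope with $0\in X^\circ$, and let
$U\subset\RR^m$ be compact and convex with $0\in U^\circ$. Suppose that the
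invariance and backward invariance conditions are solvable in $U$. Then any
$x_0\in X^\circ$ is joined to any $x_f\in X^\circ$ by a trajectory with values
in $X^\circ\times U^\circ$. In particular, \eqref{eq:sys} is IBC w.r.t.\ $X$,
with $M=\max_{u\in U}\|u\|$.
\end{theorem}

\begin{proof}
Put $Z:=X\times U$. Since $[0,1]\times X\times X$ is compact, there is $K\geq1$
such that all bridges between points of $X$ take values in $KZ$. Choose
$\lambda\in(0,1)$ with $x_0,x_f\in\lambda X$, and then a positive integer $N$
with $\lambda+K/N<1$.

Apply Lemma~\ref{lem:stay} at $x_0/\lambda$ and multiply by $\lambda$. This
gives a trajectory $z^+=(x^+,u^+)$ on $[0,N]$ with values in $\lambda Z$ and
$x^+(0)=x_0$. Do the same for the pair $(-A,-B)$ and the state $x_f$, and
replace $t$ by $N-t$. This gives a trajectory $z^-=(x^-,u^-)$ of \eqref{eq:sys}
on $[0,N]$ with values in $\lambda Z$ and $x^-(N)=x_f$.

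For $k=1,\dots,N$, cross from $z^+$ to $z^-$ during the $k$th unit of time:
\[
z_k(t):=
\begin{cases}
z^+(t), & 0\leq t<k-1,\\
\beta_{x^+(k-1),\,x^-(k)}(t-k+1), & k-1\leq t<k,\\
z^-(t), & k\leq t\leq N.
\end{cases}
\]
Each $z_k$ is a trajectory from $x_0$ to $x_f$, and by linearity so is
$z:=(z_1+\dots+z_N)/N$. At any time $t$, at most one of the $z_k$ is on its
bridge. Hence $N-1$ of the points $z_k(t)$ lie in $\lambda Z$, and the remaining
one lies in $KZ$. By \eqref{eq:convex},
\[
z(t)\in\frac{(N-1)\lambda+K}{N}\,Z\subset\Big(\lambda+\frac KN\Big)Z
\subset Z^\circ=X^\circ\times U^\circ.\qedhere
\]
\end{proof}

The theorem of Helwa and Schoellig now only requires a choice of inputs at the
vertices. This last step is due to \citet{HC15}, and we include its proof.

\begin{theorem}[{\citealp[Theorem~4.3]{HS16}}]
\label{thm:main}
Let $(A,B)$ be controllable and let $X$ be a polytope with $0\in X^\circ$.
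Suppose that every vertex $v$ of $X$ satisfies $v\in\cO$ or
$\cB\cap C^\circ(v)\neq\emptyset$. Then \eqref{eq:sys} is IBC w.r.t.\ $X$.
\end{theorem}

\begin{proof}
If $v\in\cO$, let $u_v^+=u_v^-$ solve $Av+Bu=0$. Otherwise, take $w$ with
$Bw\in C^\circ(v)$ and put $u_v^\pm:=\pm cw$. Since $h_j\cdot Bw<0$ for all
$j\in J(v)$, both vectors $\pm(Av+Bu_v^\pm)=\pm Av+cBw$ lie in $C(v)$ when $c$
is large. Thus \eqref{eq:inv} holds at every vertex. Apply
Theorem~\ref{thm:avg}, taking for $U$ a closed ball of positive radius about $0$
that contains these finitely many inputs.
\end{proof}

This completes the proof of the main theorem. For completeness, we also recall
how \citet{HS16} derive the soundness of their Algorithm~1 from it. Suppose that
$\cO+\cB=\RR^n$. Then $\cO$ contains a complement of $\cB$, and we let $\Pi$ be
the projection along $\cB$ onto any such complement. From a polytope
$P=\conv\{v_1,\dots,v_p\}$ with $0\in P^\circ$ and a number $\alpha>1$, the
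algorithm returns
\begin{equation}
\label{eq:alg}
X:=\conv\{v_1,\dots,v_p,\ \alpha\Pi v_1,\dots,\alpha\Pi v_p\}.
\end{equation}

\begin{theorem}[{\citealp[Theorem~4.4]{HS16}}]
If $(A,B)$ is controllable and $\cO+\cB=\RR^n$, then the polytope
\eqref{eq:alg} satisfies $0\in X^\circ$, and \eqref{eq:sys} is IBC w.r.t.\ $X$.
\end{theorem}

\begin{proof}
We have $0\in P^\circ\subset X^\circ$. A vertex of $X$ outside $\cO$ must be one
of the $v_i$. For such a vertex, $\Pi v_i\in\alpha^{-1}X\subset X^\circ$, so
$\Pi v_i-v_i\in\cB\cap C^\circ(v_i)$. Theorem~\ref{thm:main} applies.
\end{proof}

\begin{remark}
\citet{HC14} proved that controllability and the solvability of \eqref{eq:inv}
in $\RR^m$ are necessary for IBC on every polytope with $0\in X^\circ$, and
sufficient on simplicial ones. Theorem~\ref{thm:avg}, with $U$ a large ball,
gives sufficiency on all of them. For a prescribed input polytope $U$,
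sufficiency is stated in \citep[Remark~3.1]{HS16} under the further assumption
that each point of $X\cap\cO$ can be held at rest by an input in $U^\circ$.
Theorem~\ref{thm:avg} does not need this assumption. For instance, it applies to
$\dot x=x+u$ with $X=U=[-1,1]$, where the assumption fails at both vertices.
\end{remark}

\begin{remark}
\label{rem:stair}
On $[k-1,k)$, the average $z$ equals $\frac{N-k}{N}z^++\frac{k-1}{N}z^-$ plus
$1/N$ times a bridge. Weight therefore passes from $z^+$ to $z^-$ in $N$ small
steps, as in the staircase of \citet{LM21}. Writing $z$ as an average makes the
steps fit together automatically. The fact that controllability alone connects
the interior states of $X$ within some dilate of $X$ was noted in
\citep[Lemma~3.2]{HC16}. Under \eqref{eq:inv}, averaging brings the dilation
factor below one for each pair of interior states.
\end{remark}

\section{Application to Robotics}
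\label{sec:rob}

In this section, we give a region to which Theorem~\ref{thm:avg} applies
directly, although it meets the hypotheses of neither Theorem~\ref{thm:main} nor
the simplicial criterion. After feedback linearization, each joint of a
fully-actuated robot obeys $\ddot q=u$. For one joint,
\citet[Example~4.1]{HS16} construct the hexagonal speed profile
\[
H=\{(q,\dot q): |\dot q|\leq1,\ |q|+0.2|\dot q|\leq1\}.
\]
The inputs in the following table satisfy \eqref{eq:inv}. At the three opposite
vertices, we take the opposite inputs.
\[
\begin{array}{c|c|c|c}
v & C(v) & u_v^+ & u_v^-\\ \hline
(1,0) & y_1+0.2|y_2|\leq0 & 0 & 0\\
(0.8,1) & y_2\leq0,\ \ y_1+0.2y_2\leq0 & -5 & 0\\
(-0.8,1) & y_2\leq0,\ \ -y_1+0.2y_2\leq0 & 0 & 5
\end{array}
\]

For two joints, consider $X=H\times H\subset\RR^4$. Its facets are hexagonal
prisms, so it is not simplicial. Its vertex $v=((1,0),(0.8,1))$ lies outside
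$\cO$, since the second joint is moving. Moreover,
$\cB\cap C^\circ(v)=\emptyset$, since the first coordinate is zero on $\cB$ and
negative on $C^\circ(v)$. However, the tangent cones of $X$ are products of
those of $H$, so the table solves \eqref{eq:inv} in $U=[-5,5]^2$. The system is
controllable, and Theorem~\ref{thm:avg} shows that it is IBC w.r.t.\ $X$, with
both accelerations smaller than $5$ in magnitude.

\section{Conclusions}
\label{sec:con}

We proved the vertex theorem of Helwa and Schoellig in its full generality from
a matrix exponential, the Gramian input \eqref{eq:gram}, and an average of
finitely many trajectories. A single inclusion yields both the state constraint
and the uniform input bound. The proof shows more generally that a controllable
linear system is IBC on every polytope that has the origin in its interior and
whose invariance and backward invariance conditions are solvable.

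\end{document}
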